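# Inference of a Descriptive Regular Expression with Nested Interleaving and Anchored Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an XML schema from documents amounts to learning a regular expression for each content model. An expression is descriptive for a sample, within a class, if it accepts the sample and no member of the class with a smaller language does. Zhang et al. (PAKDD 2018) studied this problem for chain regular expressions with interleaving (ICHAREs). We solve it in polynomial time for a much larger class, the *anchored single occurrence regular expressions with interleaving (AISOREs)*. Union, concatenation, interleaving and option may be nested freely. The restriction is that the leading mandatory part of an iterated subexpression must not be an interleaving. Up to equivalence, the class contains all ICHAREs and all single occurrence regular expressions. Our algorithm *GenAISORE* infers a descriptive AISORE in time $O(n^7+n^2N^2)$, where $n$ is the alphabet size and $N$ is the total length of the sample. We also give a four-string sample on which the published algorithm for ICHAREs is not descriptive.

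**Keywords:** XML · Regular expression · Interleaving · Descriptive generalization · Algorithms

## 1 Introduction

A schema prescribes the children of each XML element by a regular expression. When documents come without a schema, these expressions must be inferred from positive examples [1]. In data-centric documents some siblings have a fixed order and others do not. Relax NG expresses this with the interleaving operator $\&$.

The regular languages cannot be identified from positive data [7], so one works with subclasses. We use the criterion of Freydenberger and Kötzing [5]. An expression $E$ in a class $\mathcal D$ is *descriptive* for a sample $S$ if $S\subseteq L(E)$ and no $F\in\mathcal D$ satisfies $S\subseteq L(F)\subsetneq L(E)$.

Most subclasses in the literature use each letter at most once. Without interleaving these are the SOREs [1], and with unrestricted interleaving they are the ISOREs [15], also called SOIREs [11]. Several subclasses limit the nesting of $\&$, including DME [3], SIRE [14], ISIRE [4], ICHARE [15] and ESIRE [12]. The conflict-free types of Ghelli et al. [6] allow arbitrary nesting but repeat only single letters.

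Descriptive SOREs can be computed in polynomial time [5], as can minimal DMEs, which have no concatenation [3]. Peng and Chen [14] give an approximation algorithm for SIREs. Their hardness reduction concerns SIREs with longest possible factors, which we do not require. The closest work is that of Zhang et al. [15], whose main theorem states that their algorithm *GenICHARE* returns a descriptive ICHARE. That statement fails for the algorithm as printed (Sect. 4). The later algorithms for ISIREs [4] and SOIREs [11] are evaluated experimentally, without a proof of descriptiveness. We know of no earlier polynomial-time descriptive learner for a class in which union, concatenation and interleaving nest freely.

This paper gives such a learner, for a class that also contains the SOREs. It first fixes the relative order of letters, then the iterated subexpressions, and finally the optional parts. At each stage we show that any competitor inside the output must have made the same choices. The separation of order from co-occurrence follows the constraint view of [6]. Recursion on projected samples is used in [10,11], and our way of cutting cycles is related to the *bend* operation of [5].

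Our contributions are the following.

1. We define the class AISORE. Up to equivalence it contains every ISORE with no $\&$ inside an iteration. It also contains expressions such as $(a(b\&c)\,|\,d)^+\&(e^?f)^*$, but not $(a\&b)^+$.
2. We infer a descriptive AISORE from any finite sample in polynomial time (Theorem 1). The output need not be an ICHARE, but no ICHARE and no SORE accepting the sample has a strictly smaller language. The time bound is higher than the cubic one stated in [15].
3. The output is descriptive among *all* ISOREs if no two repeated letters occur in both orders (Corollary 1). A variant infers descriptive conflict-free types with counters (Corollary 2).

Section 2 contains the definitions, Sect. 3 the algorithm and its proof, Sect. 4 examples, and Sect. 5 the conclusion.

## 2 Preliminaries

**Definition 1 (ISORE).** An *ISORE* is an expression built from letters by union $|$, concatenation $\cdot$, interleaving $\&$, option $^?$ and iteration $^+$, in which no letter occurs twice. The language of $E\&F$ consists of all shuffles of a string of $L(E)$ with a string of $L(F)$. We write $E^*$ for $(E^+)^?$. A *SORE* is an ISORE without $\&$.

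Let $sym(E)$ be the set of letters of $E$, and let $L^\circ(E)=L(E)\setminus\{\varepsilon\}$. We call $E$ *nullable* if $\varepsilon\in L(E)$. A *block* of $E$ is a maximal subexpression of the form $G^+$. Inside an expression, a set of letters stands for their union. We assume that the sample contains a nonempty string, since the other case is trivial, and $\Sigma$ is the set of its letters.

The projection $\pi_A$ erases all letters outside $A$. We put $W|_A=\pi_A(W)\setminus\{\varepsilon\}$. If a subexpression $X$ of $E$ lies in no operand of $^+$, then

$$L(E)|_{sym(X)}=L^\circ(X).\tag{1}$$

**Definition 2 (Single Occurrence Automaton [1]).** For a language $W$, the graph $SOA(W)$ has as nodes $src$, $snk$ and the letters of $W$. It has an edge $a\to b$ whenever $ab$ is a substring of $src\cdot w\cdot snk$ for some $w\in W$. Letters that follow $src$ are *first*, and letters that precede $snk$ are *last*.

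We use two standard facts about a SORE $X$ [1,2]. Its language is the set of strings spelled by the paths from $src$ to $snk$ in $SOA(L(X))$. An edge $a\to b$ between letters exists exactly when $X$ has a subexpression $YZ$ with $a$ last in $Y$ and $b$ first in $Z$, or a subexpression $H^+$ with $a$ last and $b$ first in $H$.

**Definition 3 (Skeleton).** Let $ord(W)$ be the set of pairs $(a,b)$, with $a=b$ allowed, such that $ab$ is a subsequence of a string in $W$. Put $ord(X)=ord(L(X))$. A *skeleton* on $V$ is a relation $ord(X)$, where $X$ is an ISORE with $sym(X)=V$.

To obtain the *tree* of $X$, replace each block by the interleaving of its letters and mark those letters as *repeated*. Then delete all $^?$ and merge adjacent nodes with the same operator. We have $(a,a)\in ord(X)$ exactly when $a$ is repeated. For $a\ne b$, we have $(a,b)\in ord(X)$ exactly when their lowest common ancestor is an $\&$-node, or a $\cdot$-node with $a$ on the left.

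Conversely, $ord(X)$ determines the tree up to the order of the children of $|$-nodes and $\&$-nodes. This is the uniqueness of the cotree of a directed cograph; see [9]. We identify a node with its set of leaves. A repeated leaf whose parent is an $\&$-node is *free*. The construction of the tree gives the following.

**(T)** Every node $t$ other than a free leaf is the alphabet of a subexpression $X_t$ that lies in no operand of $^+$, and $ord(X_t)=ord(X)\cap t^2$. For an inner node $t$, the expression $X_t$ is assembled, using the operator of $t$ and $^?$, from the expressions of its non-free children and from blocks that partition its free children.

**Contraction.** To *contract* a set $t$ of letters in a string is to replace each maximal nonempty substring over $t$ by a new letter $z_t$. To contract a subexpression $X_t$ with alphabet $t$ is to replace it by $z_t$, or by $z_t^?$ if it is nullable.

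**(C)** Suppose that contracting disjoint subexpressions $X_t$ of $X$ gives a SORE $Y$, and that no string of $L(Y)$ has a substring $z_tz_t$. Then $w\in L(X)$ exactly when the contraction of $w$ lies in $L(Y)$ and each replaced substring lies in the corresponding $L^\circ(X_t)$.

**Definition 4 (Anchored ISORE).** *Anchored* expressions are defined inductively.

1. A letter is anchored.
2. If $G$ and $G'$ are anchored, so are $G|G'$ and $G^+$.
3. If $G$ is anchored, so are $G\cdot X$ for every $X$, and $X\cdot G$ for every nullable $X$.

An *AISORE* is an ISORE in which the operand of every $^+$ is anchored.

**Proposition 1.** *Every ISORE with no $\&$ inside an iteration is equivalent to an AISORE. This includes all SOREs, SIREs, ISIREs and ICHAREs.*

*Proof.* By induction, every non-nullable SORE is anchored. Nullable operands are removed as in the star normal form of [2]. For a non-nullable SORE put $\phi(H)=H$. For nullable ones put $\phi(X^?)=\phi(X^+)=\phi(X)$ and $\phi(X|Y)=\phi(XY)=\phi(X)|\phi(Y)$. Then $\phi(H)$ is non-nullable and $L(\phi(H))^*=L(H)^*$. Working from the inside out, replace each $H^+$ with nullable $H$ by $(\phi(H)^+)^?$. ∎

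An anchored expression $G$ is never nullable, so its derivation by Definition 4 is unique. The anchored expressions of this derivation form the *spine*, and the letters introduced by rule 1 are the *anchors*. The expressions $X$ of rule 3 are the right and left *tails*.

The *type* of $G$ is the partition $(P,D,R)$ of $sym(G)$ into left-tail letters, anchors and right-tail letters. If $x$ lies in a tail attached to the spine expression $G'$, then $D_x$ denotes the set of anchors of $G'$. The *core* $G^\flat$ is $G$ with the $^+$ signs on the spine deleted. A string in $(P^*DR^*)^+$ splits uniquely into *pieces* from $P^*DR^*$.

**Lemma 1.** *Let $G$ be an anchored ISORE of type $(P,D,R)$.*

*(a) $L(G)\subseteq(P^*DR^*)^+$, and every piece of a string of $L(G)$ is a subsequence of a string of $L(G^\flat)$.*

*(b) $L(G^\flat)$ consists of the strings of $L(G)$ with exactly one anchor occurrence.*

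*(c) Every anchor is first. For each tail letter $x$ and each $d\in D_x$, some string of $L(G^\flat)$ contains $d$ and $x$. If $x\in R$, it can be chosen to begin with $d$.*

*(d) In $SOA(L(G))$, the set $D_x$ meets every path from $src$ to $x$ if $x\in R$, and every path from $x$ to $snk$ if $x\in P$.*

*Proof.* Part (a) follows by induction on the derivation. Part (b) holds because each pass through a spine iteration produces an anchor. For (c), select $d$ in the unions of the spine and use $\varepsilon$ for every left tail that does not contain $x$.

For (d), let $x$ lie in the right tail of $G'X$, and put $Z=R\cap sym(G'X)$. No $\&$ lies above $G'X$, so its strings occur contiguously. By (a), every predecessor of a letter in $Z$ lies in $Z\cup D_x$. Hence a path from $src$ enters $Z$ through $D_x$. Left tails are symmetric. ∎

## 3 Inference Algorithm GenAISORE

The algorithm has four subroutines.

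1. *Skeleton* finds a minimal skeleton containing the order relation of the sample.
2. *Bracket* chooses parentheses and unary operators for a tree without $\&$.
3. *Interleave* chooses the optional groups at an $\&$-node.
4. *Block* extracts an iterated subexpression from the free children of an $\&$-node.

**Algorithm 1.** GenAISORE$(S)$

**Input:** a finite sample $S$. **Output:** an AISORE.

1. $W\leftarrow S\setminus\{\varepsilon\}$ and $\rho\leftarrow Skeleton(ord(W),\Sigma^2)$.
2. $E\leftarrow Build(W,\rho)$.
3. Return $E^?$ if $\varepsilon\in S$, and $E$ otherwise.

**Algorithm 2.** Build$(W,\rho)$

**Input:** a set $W$ of nonempty strings and a skeleton $\rho\supseteq ord(W)$ on its letters. **Output:** an AISORE.

1. If the tree of $\rho$ is a leaf $a$, return $a^+$ if $a$ is repeated, and $a$ otherwise.
2. For each non-free child $t$ of the root, $E_t\leftarrow Build(W|_t,\rho\cap t^2)$.
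3. If the root is $|$, return the union of the $E_t$.
4. If the root is $\cdot$, contract its children in the tree and in $W$. Declare $z_t$ *weak* if $E_t$ is nullable. Run *Bracket* and return its result with $E_t$ substituted for $z_t$.
5. If the root is $\&$, let $U$ be the set of its free children. While some letter of $U$ is not both first and last in $W|_U$, compute $K\leftarrow Block(W|_U)$ and remove $sym(K)$ from $U$. Return the result of *Interleave* on the $E_t$, the expressions $K$ and the letters left in $U$.

We call an AISORE $E$ *tight* for $(W,\rho)$ if it has the same letters as $W$, satisfies $W\subseteq L(E)$ and $ord(E)=\rho$, and has the following property:

> Every AISORE $F$ with $ord(F)=\rho$ and $W\subseteq L^\circ(F)\subseteq L(E)$ satisfies $L(E)\subseteq L(F)$.

In particular, $F$ must be nullable if $E$ is. We will prove that *Build* returns tight expressions.

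### 3.1 Skeleton

The test in the next proof is the top-down method known for cograph sandwich problems [8,13].

**Lemma 2.** *If some skeleton lies between $\rho_0$ and $\rho_1$, then an inclusion-minimal one, $Skeleton(\rho_0,\rho_1)$, can be found in time $O(n^5)$.*

*Proof.* We first test whether a skeleton lies between two given relations. For one letter this is trivial. Otherwise we need an operator and a bipartition $(A,A')$ whose cross pairs respect both bounds. For each operator, draw an arc $a\to b$ if placing $a\in A$ and $b\in A'$ would violate a bound. A suitable $A$ is a nonempty proper set closed under arcs, so one is found by computing strongly connected components.

Restrictions of skeletons are skeletons. We may therefore take any suitable split and recurse on both parts. The test takes time $O(n^3)$.

Now examine each pair of $\rho_1\setminus\rho_0$ once, and delete it from $\rho_1$ if the test still succeeds. Every surviving pair belongs to every skeleton between $\rho_0$ and the final $\rho_1$. So the final $\rho_1$ is the only such skeleton. ∎

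### 3.2 Bracket

The input is a tree $T$ with $q$ leaves and alternating labels $|$ and $\cdot$, a set of weak leaves, and a set $W$ of nonempty strings over the leaves. A *refinement* is a binary tree that becomes $T$ when adjacent equal operators are merged. A *realization* is a SORE accepting $W$ that is obtained by adding unary operators to a refinement, with $^?$ on every weak leaf.

For a refinement $\tau$, define $dec(\tau)$ from the edges of $SOA(W)$ as follows. Here $src$ and $snk$ lie outside every node.

- Put $^+$ on a leaf with a self-loop, on a node $Y|Z$ with an edge between $Y$ and $Z$, and on a node $YZ$ with an edge from $Z$ to $Y$.
- Then put $^?$ on the weak leaves. At a node $YZ$, put $^?$ on $Y$ if an edge enters $Z$ from outside the node, and on $Z$ if an edge leaves the node from $Y$.

**Lemma 3.** *In time $O(q^7+N)$ one can compute*

*(a) a realization $X=dec(\tau)$ such that $L(X)\subseteq L(X')$ for every realization $X'$ with $L^\circ(X')\subseteq L(X)$;*

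*(b) a realization $X=dec(\tau)^+$ with the same property among realizations whose outermost operator is $^+$.*

We call these two procedures *Bracket* and *Bracket*$^+$.

*Proof.* **The expression $dec(\tau)$ accepts $W$.** We show by induction that each decorated node accepts every maximal nonempty substring over its letters of a string in $W$. This is clear for leaves and unions. At $YZ$, cut the substring at every step from $Z$ to $Y$. If there is a cut, the node has $^+$. Each part has the form $yz$, where $y$ and $z$ are maximal substrings for the children or are empty. The string $y$ is empty only if $Z$ is entered from outside, and $z$ is empty only if the node is left from $Y$. In both cases the required $^?$ is present.

**It is the least realization on $\tau$.** Let $X'$ be a realization on $\tau$. If an edge enters $Z$ from outside $YZ$, then a letter of $Z$ is first in $YZ$, so $Y$ is nullable in $X'$. The rule for $Z$ is symmetric. Thus

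$$\text{every node that receives } ? \text{ in } dec(\tau) \text{ is nullable in } X'.\tag{2}$$

Suppose a node $v$ receives $^+$ because of an edge $a\to b$. In $X'$ this edge must come from an iteration $H^+$ containing $v$, with $a$ last and $b$ first in $H$. Then all last letters of $v$ are last in $H$, and all first letters of $v$ are first in $H$. So adding $^+$ to $v$ creates no new edge. Hence all operators of $dec(\tau)$ can be added to $X'$ without changing its language, and $L(dec(\tau))\subseteq L(X')$.

**Unions.** At a $|$-node of $T$, join two children if $SOA(W)$ has an edge between them. In any refinement, the lowest node containing a connected component with at least two members receives $^+$. Fix a refinement of the $|$-node in which every component is a subtree. This iterates each nontrivial component separately and adds no other iteration at this node, so it gives the least language. Decorations elsewhere do not depend on this choice. It therefore suffices to consider refinements that use the fixed choice at all $|$-nodes.

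**Concatenations.** For an expression, let $\nu\in\{0,1\}$ indicate nullability, and let $f$ and $l$ count first and last letters. Let $e$ count the edges between letters, and let $r$ count those that do not go from a last letter to a first letter.

Under union, $f,l,e,r$ add. The operator $^?$ changes only $\nu$, and $^+$ changes only $e$, to $r+fl$. For $YZ$ we have $\nu=\nu_Y\nu_Z$ and

$$f=f_Y+\nu_Yf_Z,\qquad l=l_Z+\nu_Zl_Y,\qquad e=e_Y+e_Z+l_Yf_Z,$$

$$r=\nu_Zr_Y+(1-\nu_Z)e_Y+\nu_Yr_Z+(1-\nu_Y)e_Z+(1-\nu_Y\nu_Z)l_Yf_Z.$$

Use dynamic programming over the leaves, the fixed union nodes and the intervals of children of $\cdot$-nodes. The operators added at a split depend only on the interval and the split point. For each triple $(\nu,f,l)$, store the least attainable $e$ and, separately, the least attainable $r$. This suffices because, once the triples are fixed, each formula uses only one of these two values per child. There are $O(q^3)$ splits, each with $O(q^4)$ pairs of triples.

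At the root, minimize $f+l+e$ for (a) and $f+l+r+fl$ for (b). Break ties in favour of $\nu=0$. In both cases this minimizes the number of edges other than $src\to snk$.

Finally, let $X'$ be a competitor as in the statement. Its language contains that of a candidate $X''$ of the dynamic program. Apart from $src\to snk$, every edge of $X''$ is an edge of $X$. By optimality these edge sets are equal. By the tie rule, $X''$ is nullable if $X$ is. Hence $L(X)\subseteq L(X'')\subseteq L(X')$. ∎

### 3.3 Interleave

Step 5 of *Build* supplies a set $J$ of *items* with disjoint alphabets. An expression $E_t$ or $K$ is a *weak* item if it is nullable, and a *firm* item otherwise. A letter left in $U$ is a *loose* item. The *support* of a string is the set of items it meets. Let $\mathcal A$ be the family of supports of the strings of $W$.

A *unit* is a single firm item, a single weak item, or a nonempty set of loose items. An *arrangement* is built with $\&$ and $^?$ from units that partition $J$, with $^?$ on every weak unit. It becomes an AISORE when each set $M$ of loose items is read as $M^+$.

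A unit *allows* its nonempty subsets. The arrangement $X^?$ allows $\emptyset$ in addition to the sets allowed by $X$. The arrangement $X\&Y$ allows the unions of a set allowed by $X$ and a set allowed by $Y$. A string is accepted exactly when its support is allowed and each of its nonempty projections to a firm or weak item is accepted by that item. Every allowed set is the support of an accepted string.

**Lemma 4.** *One can compute an arrangement $E$ allowing all of $\mathcal A$ with the following property. If an arrangement $F$ allows all of $\mathcal A$, and every nonempty set allowed by $F$ is allowed by $E$, then $F$ allows every set allowed by $E$.*

*Proof.* In an arrangement, a unit $X$ *forces* a different unit $Y$ if every $^?$-subexpression containing $Y$ contains $X$. Weak units are never forced. We use three facts.

- (F1) A nonempty set is allowed exactly when, for each unit it meets, it also meets all units forced by that unit. The empty set is allowed exactly when every unit lies under some $^?$.
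- (F2) If $X$ forces distinct units $Y$ and $Z$, then one of $Y,Z$ forces the other.
- (F3) Let $M$ be a set of items and let $y\notin M$. If every allowed set containing $y$ meets $M$, then the unit of $y$ forces a unit contained in $M$.

For (F1), skip exactly the optional subexpressions that the set does not meet. For (F2), the $^?$-subexpressions containing $Y$ or $Z$ all contain $X$, so they are nested. If (F3) failed, we could take $y$ and one item outside $M$ from each unit forced by the unit of $y$. This set avoids $M$ and is allowed by (F1).

Let $occ(M)$ be the set of members of $\mathcal A$ that meet $M$. A *dependency* is a pair $(y,M)$, where $M$ is a firm item or a nonempty set of loose items, $y\notin M$ is an item, and $occ(y)\subseteq occ(M)$. If $X$ forces $Y$ in $F$, then $occ(X)\subseteq occ(Y)$, which gives a dependency. We use induction on $|J|$.

**1. There is no dependency.** If $J$ is one firm item or consists of loose items only, return $J$ as a single unit. Otherwise return the interleaving of all items, each made optional.

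There is no forcing in $F$, so $F$ allows all nonempty sets. Suppose $F$ does not allow $\emptyset$. Then it has a unit under no $^?$. This unit is not weak and would be forced by any other unit, so it is all of $J$. In that case $E$ does not allow $\emptyset$ either.

**2. There is a dependency.** For $O\subseteq\mathcal A$, let $J_O=\{y\in J:occ(y)\subseteq O\}$. By greedy deletion, find an inclusion-minimal $O$ such that $J_O$ contains both parts of a dependency. By minimality, every dependency $(y,M)$ inside $J_O$ has $occ(M)=O$.

Choose such a dependency $(y,M_1)$ with $M_1$ inclusion-minimal for $y$. Then choose disjoint non-weak units $M_2,\dots,M_k\subseteq J_O\setminus M_1$, each inclusion-minimal with $occ(M_i)=O$, until the remainder $J'$ of $J_O$ contains no such unit. Let $H$ be the interleaving of $M_1,\dots,M_k$ and of $z^?$ for all $z\in J'$.

Merge $J_O$, which has at least two items, into one firm item $h$. Compute an arrangement $\bar E$ for the merged instance recursively, and let $E$ be $\bar E$ with $H$ in place of $h$. Members of $O$ meet every $M_i$, and the other members of $\mathcal A$ avoid $J_O$. So $E$ allows all of $\mathcal A$.

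Let $F$ be as in the statement. Every set allowed by $F$ that meets $J_O$ meets each $M_i$. We apply (F3) three times.

- The unit of $y$ forces a unit inside $M_1$. By minimality, this unit is $M_1$.
- For $i>1$, the unit $M_1$ forces a unit inside $M_i$. By minimality, this unit is $M_i$.
- Every unit other than $M_1$ that meets $J_O$ forces $M_1$.

A unit that forces a unit inside $J_O$ lies inside $J_O$, by the definition of $J_O$. Hence $J_O$ is a union of units of $F$. Moreover, no unit $Z\subseteq J'$ is forced. Otherwise there would be a dependency inside $J_O$ with second part $Z$, and then $occ(Z)=O$, contrary to the choice of $J'$.

Delete from $F$ all units in $J_O$ except $M_1$, and rename $M_1$ to $h$. The result $\bar F$ allows exactly the merged versions of the sets allowed by $F$. Forcing among the remaining units is unchanged. By induction, $\bar F$ allows everything allowed by $\bar E$.

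Let $A$ be allowed by $E$, so its merged version is allowed by $\bar F$. If $A=\emptyset$, all units of $\bar F$ lie under a $^?$. So do the deleted units, since they force $M_1$. Now let $A$ meet a unit $X$ that forces $Z$ in $F$. By (F1) it remains to show that $A$ meets $Z$.

- If $X$ is outside $J_O$, then so is $Z$, and (F1) for $\bar F$ applies.
- If $X$ and $Z$ are inside $J_O$, then $Z$ is some $M_i$, and $A$ meets all of these.
- If $X$ is inside $J_O$ and $Z$ is outside, then $Z$ does not force $M_1$. So $M_1$ forces $Z$, either by (F2) or because $X=M_1$. Since $A$ meets $M_1$, (F1) for $\bar F$ applies again. ∎

### 3.4 Block

The input is a set $W$ of nonempty strings with letter set $U$, in which some letter is not both first and last.

**Step 1: choose a witness $(C,x)$.** There are two cases.

(a) Some last letter $x$ is not first. Say that $C$ *covers* $x$ in a language if every occurrence of $x$ has a letter of $C$ somewhere to its left. Choose an inclusion-minimal set $C$ of first letters that covers $x$ in $W$.

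(b) Every last letter is first. Choose a letter $x$ that is not last, and define covering with "right" in place of "left". Choose an inclusion-minimal set $C$ of last letters that covers $x$ in $W$.

Say that $C$ *shields* $x$ in a language if, in its SOA, $C$ meets every path from $src$ to $x$ in case (a), or every path from $x$ to $snk$ in case (b). Shielding implies covering.

**Step 2: choose the alphabet.** Take an inclusion-maximal $B$ with $C\cup\{x\}\subseteq B\subseteq U$ such that $C$ shields $x$ in $W|_B$. The set $C\cup\{x\}$ has this property. Erasing letters outside $C\cup\{x\}$ preserves it, because each new edge lifts to a path through erased letters. So $B$ can be found by adding letters greedily.

**Step 3: cut the strings.** In $SOA(W|_B)$, let $R$ be the set of non-first letters that reach $snk$ through non-first letters only. Let $D$ be the set of first letters with an edge into $R\cup\{snk\}$, and put $P=B\setminus(D\cup R)$. There is no edge from $src$ to $R$, or from $P$ to $R\cup\{snk\}$. Hence $W|_B\subseteq(P^*DR^*)^+$. Let $W'$ be the set of pieces of these strings.

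**Step 4: choose a skeleton for the pieces.** Obtain $\rho_1$ from $B^2$ by removing $(D\cup R)\times(P\cup D)$ and all pairs $(d,x)$ and $(x,d)$ with $d\in D\setminus C$. Put $\sigma=Skeleton(ord(W'),\rho_1)$. We check that a skeleton between these bounds exists.

In case (a), let $Z\ni x$ be the set of letters that reach $x$ by a path avoiding $C$. No letter of $Z$ is first and $x$ is last, so $Z\subseteq R$. All predecessors of $Z$ lie in $Z\cup C$, and $C\cap R=\emptyset$. Thus $W'$ is accepted by

$$P^*\big((C\cap D)Z^*\ \big|\ (D\setminus C)\big)(R\setminus Z)^*.$$

In case (b) we have $C\subseteq D$. Let $Z\ni x$ be the set of letters reachable from $x$ by a path avoiding $C$. Every letter of $R\cup(D\setminus C)$ reaches $snk$ avoiding $C$, so $Z\subseteq P$. All successors of $Z$ lie in $Z\cup C$. Thus $W'$ is accepted by

$$(P\setminus Z)^*\big(Z^*C\ \big|\ (D\setminus C)\big)R^*.$$

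With empty parts omitted, each of these expressions has its skeleton inside $\rho_1$. Note that $x\in R$ in case (a) and $x\in P$ in case (b).

In the tree of $\sigma$, the nodes meeting $D$ form the *trunk*. The maximal nodes disjoint from $D$ are the *limbs*. Since $\sigma\cap D^2=\emptyset$, trunk leaves are not repeated, and a trunk node labelled $\cdot$ or $\&$ has exactly one trunk child. No letter is related to a letter of $D$ in both directions. So the label is $\cdot$, with limbs over $P$ on the left and limbs over $R$ on the right.

A piece cannot meet two children of a $|$-node. By induction from the root, a piece that meets a trunk node has its $D$-letter in that node. Consequently all children of a $|$-node in the trunk belong to the trunk.

**Step 5: assemble the block.** For each limb $t$, put $E_t=Build(W'|_t,\sigma\cap t^2)$. The letters of $t$ are consecutive in each piece, and no cut separates two adjacent letters of $t$. So the maximal substrings over $t$ in $W|_B$ are exactly the strings of $W'|_t$.

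Contract the limbs in the tree and in $W|_B$, and declare $z_t$ weak if $E_t$ is nullable. Run *Bracket*$^+$ to obtain $dec(\tau)^+$. Return the expression $K$ obtained by substituting $E_t$ for $z_t$.

**Lemma 5.** *Assume that Build returns tight expressions on alphabets smaller than $B$.*

*(a) $K$ is an AISORE of type $(P,D,R)$ accepting $W|_B$, and $C$ shields $x$ in $L(K)$.*

*(b) Every AISORE $K'=G^+$ with $W|_B\subseteq L(K')\subseteq L(K)$ is equivalent to $K$.*

*Proof.* (a) A node of $\tau$ without a $D$-letter is a limb, or a concatenation of limbs on one side of a trunk child. Sample edges inside it point forward, so it receives no $^+$.

Putting $^?$ on all nodes without a $D$-letter and $^+$ on the root gives a realization on $\tau$. In it, the nodes with a $D$-letter are non-nullable. By (2), these nodes receive no $^?$ in $dec(\tau)$. Finally, every letter of $D$ is first in $W|_B$. So at a node $YZ$ with a $D$-letter in $Z$, the child $Y$ receives $^?$.

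Hence the nodes with a $D$-letter form a spine, and $K$ is an AISORE of type $(P,D,R)$. It accepts $W|_B$, and $ord(K^\flat)=\sigma$. Every anchor in $D_x$ is related to $x$ in $\sigma\subseteq\rho_1$, so $D_x\subseteq C$. Lemma 1(d) gives the shielding.

(b) Let $K'$ have type $(P',D',R')$. A letter $d\in D$ is first, so $d\notin R'$. Suppose $d\in P'$. In $SOA(W|_B)$ there is a path from $d$ to $snk$ through $R$, and by Lemma 1(a) it must meet $D'$. But anchors of $K'$ are first in $K'$, whereas no letter of $R$ is first in $K$. This contradiction shows $D\subseteq D'$.

Each $d'\in D'$ is the only $D'$-letter of some string of $K'$, and that string contains a $D$-letter. So $D'=D$. Each letter of $P'$ precedes the anchor in some core string, and each letter of $R'$ follows it. Therefore $P'=P$ and $R'=R$.

Lemma 1(a,b) now gives $L(K'^\flat)\subseteq L(K^\flat)$ and $ord(W')\subseteq ord(K'^\flat)\subseteq\sigma$. By minimality, $ord(K'^\flat)=\sigma$. By (T), each limb $t$ is the alphabet of a subexpression $X_t$ of $K'^\flat$, and this is also a subexpression of $K'$.

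Contracting the $X_t$ in $K'$ gives an iterated SORE $Y$ on a refinement of the contracted tree. In strings of $Y$ and of $dec(\tau)^+$, an anchor separates any two occurrences of $z_t$. So (C) applies to both $K'$ and $K$. By (C), and by (1) for the cores,

$$W'|_t\subseteq L^\circ(X_t)\subseteq L(E_t).$$

Tightness gives $L(E_t)\subseteq L(X_t)$. Thus $L^\circ(X_t)=L^\circ(E_t)$, and the weak leaves carry $^?$ in $Y$. By (C), $Y$ is a realization with $L(Y)\subseteq L(dec(\tau)^+)$. Lemma 3(b) gives equality, and (C) then gives $L(K')=L(K)$. ∎

The next lemma shows that a competitor can neither split the block nor enlarge it.

**Lemma 6.** *Under the same assumption, let $F$ be an AISORE over $U$ assembled from blocks with $\&$ and $^?$. If $W\subseteq L(F)$ and $L(F)|_B\subseteq L(K)$, then some block of $F$ is equivalent to $K$.*

*Proof.* Let $K'$ be the block containing $x$, with alphabet $B'$ and type $(P',D',R')$. If $w\in L(F)$, then every shuffle of $\pi_{B'}(w)$ and $\pi_{U\setminus B'}(w)$ lies in $L(F)$.

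**1. $C\subseteq B'$.** By Lemma 5(a), $C$ covers $x$ in $L(F)$. In any string of $F$, move the letters of $B'$ to the front in case (a), or to the back in case (b). This shows that $C\cap B'$ covers $x$ in $L(F)$, and hence in $W$ and in $L(K')$. Minimality of $C$ gives $C\subseteq B'$.

**2. $C$ shields $x$ in $W|_{B'}$.** By (1), $W|_{B'}\subseteq L(K')$.

In case (a), $x$ is last in $K'$. It is not first, because it is covered. So $x\in R'$. The letters of $C$ are first in $K'$, so $C\cap R'=\emptyset$. For each $d\in D'_x$, Lemma 1(c) gives a string of $K'$ in $dR'^*$ that contains $x$. It contains a letter of $C$, so $d\in C$.

In case (b), the letters of $C$ are both first and last in $K'$, so $C\subseteq D'$. In a core string containing $x$, a letter of $C$ occurs after $x$ and is the only anchor. Hence $x\in P'$, and Lemma 1(c) gives $D'_x\subseteq C$.

In both cases the claim follows from Lemma 1(d).

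**3. $B\subseteq B'$.** Suppose not. Take $w\in L(F)$ containing every letter of $U$. Such a string exists because $F$ is assembled from iterations with $\&$ and $^?$.

In case (a), let $y$ be the first letter of $\pi_{B\setminus B'}(w)$. Then $y\notin C$. By reshuffling $w$ and projecting to $B$, we obtain a string of $K$ that begins with $y$, and a string of $K$ with the substring $yx$. The path $src,y,x$ contradicts Lemma 5(a). In case (b), the last letter $y$ of $\pi_{B\setminus B'}(w)$ gives the path $x,y,snk$ in the same way.

Maximality of $B$ now gives $B'=B$. By (1), $W|_B\subseteq L(K')\subseteq L(K)$, and Lemma 5(b) applies. ∎

### 3.5 Complexity and Descriptiveness

**Time Complexity.** Let $n=|\Sigma|$, and let $N\ge n$ be the total length of $S$. The recursive calls made by one call of *Build*, including those made through *Block*, have disjoint and strictly smaller alphabets. So there are $O(n)$ calls of *Build*. There are at most $n$ calls of *Block*, because their anchor sets are disjoint. Every sample passed on has total length at most $N$.

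Apart from its calls of *Build* and *Bracket*$^+$, each call of *Block* costs $O(nN+n^5)$, as does the initial skeleton. The trees given to the two versions of *Bracket* have $O(n)$ leaves in total, so these calls cost $O(n^7+nN)$.

The calls of *Interleave* perform $O(n)$ merges in total. Testing a set of items for a dependency takes time $O(nN)$: for each $y$, scan the supports containing $y$, checking each firm item and the set of all other loose items. Finding $O$ needs at most $N$ tests, and choosing the $M_i$ costs $O(n^2N)$. The total time is therefore $O(n^7+n^2N^2)$.

**Theorem 1.** *Let $S$ be a finite sample containing a nonempty string. In time $O(n^7+n^2N^2)$, GenAISORE returns an AISORE $\alpha$ with $S\subseteq L(\alpha)$. Every AISORE $\beta$ with $S\subseteq L(\beta)\subseteq L(\alpha)$ satisfies $L(\beta)=L(\alpha)$. The same holds for every ISORE $\beta$ with no $\&$ inside an iteration, and in particular for every ICHARE and every SORE.*

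*Proof.* We first show, by induction on the alphabet size, that $E=Build(W,\rho)$ is tight. The claim is immediate for a leaf, so let the root be an inner node.

At a $\cdot$-root, all edges of the contracted sample point forward, so *Bracket* adds no $^+$. With Lemmas 3, 4 and 5(a), this shows in every case that $E$ is an AISORE, accepts $W$ and has the tree of $\rho$.

Let $F$ be an AISORE with $ord(F)=\rho$ and $W\subseteq L^\circ(F)\subseteq L(E)$. By (T), it has a subexpression $F_t$ for each non-free child $t$ of the root. By (1),

$$W|_t\subseteq L^\circ(F_t)\subseteq L(E_t).$$

By induction, $F_t$ is equivalent to $E_t$ or to $E_t^?$. There are three cases.

**1. The root is $|$.** Then $L(F)$ contains every $L(F_t)$, and hence contains $L(E)$.

**2. The root is $\cdot$.** Contract the $F_t$. By (C), the result is a realization whose nonempty strings are accepted by the output of *Bracket*. Lemma 3(a) and (C) give $L(E)\subseteq L(F)$.

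**3. The root is $\&$.** By (T), the initial set $U$ is a union of alphabets of blocks of $F$. Suppose this holds before a pass of the loop that produces $K$. Erase from $F$ all letters outside $U$. The result is assembled from blocks and accepts $W|_U$. By (1) for $E$, its nonempty projections to $sym(K)$ lie in $L(K)$. By Lemma 6, a block of $F$ is equivalent to $K$. So the property of $U$ also holds after the pass.

When the loop ends, every letter of $U$ is first and last in $W|_U$, and hence in its block of $F$. By Lemma 1(a), it is an anchor. So each remaining block has no tails and is equivalent to $M^+$, where $M$ is its alphabet. Thus $F$ is equivalent to an arrangement of the same items as $E$. Lemma 4 gives $L(E)\subseteq L(F)$.

This proves tightness. Now let $W$, $\rho$ and $E$ be as in Algorithm 1, and let $\beta$ be an AISORE with $S\subseteq L(\beta)\subseteq L(\alpha)$. Then $sym(\beta)=\Sigma$ and $ord(W)\subseteq ord(\beta)\subseteq\rho$. By Lemma 2, $ord(\beta)=\rho$, so tightness gives $L(E)\subseteq L(\beta)$. If $\alpha=E^?$, then $\varepsilon\in S\subseteq L(\beta)$ as well. Hence $L(\beta)=L(\alpha)$. The last assertion follows from Proposition 1. ∎

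Call a letter *repeated in $S$* if it occurs twice in some string of $S$.

**Corollary 1.** *Suppose that no two distinct letters $a,b$ repeated in $S$ have both $(a,b)$ and $(b,a)$ in $ord(S)$. Then the output of GenAISORE is descriptive among all ISOREs.*

*Proof.* By minimality of $\rho$, its repeated leaves are the letters repeated in $S$. No two of them have the same $\&$-parent. Otherwise, replacing them by their concatenation in a suitable order would give a smaller skeleton containing $ord(S)$.

Every ISORE $\beta$ with $S\subseteq L(\beta)\subseteq L(\alpha)$ has skeleton $\rho$, so each of its blocks has a single letter. Such a block is equivalent to $a^+$ or $(a^+)^?$. Hence $\beta$ is equivalent to an AISORE, and Theorem 1 applies. ∎

By *conflict-free types* [6] we mean the single occurrence expressions built with $|$, $\cdot$ and $\&$ from $\varepsilon$ and counted letters $a^{[i,j]}$, where $1\le i\le j\le\infty$ and $i$ is finite.

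**Corollary 2.** *A descriptive conflict-free type can be computed in time $O(n^7+n^2N^2)$.*

*Proof.* Read $X|\varepsilon$ as $X^?$, and mark the leaf $a^{[i,j]}$ as repeated if $j\ge2$. Treat no leaf as free, so there are no blocks and no loose items. At a leaf, let *Build* return $a^{[i,j]}$, where $i$ and $j$ are the least and greatest positive numbers of occurrences of $a$ in a sample string. This is the least possible interval. It agrees with the marking because $\rho$ is minimal. The rest of the proof of Theorem 1 is unchanged. ∎

## 4 Examples

The following runs were carried out by hand. We report no experiments.

### 4.1 Comparison with GenICHARE

Let $S=\{abc,bac,aac,bbc\}$. The only nontrivial strongly connected component of $SOA(S)$ is $\{a,b\}$. Its letters occur in both orders, so the procedure *Repair* of [15] puts them in different operands of $\&$. Each is absent from one string and doubled in another, so each receives $^*$. The result is $(a^*\&b^*)c$.

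The ICHARE $(a|b)^+c$ also accepts $S$, and its language is that of $(a^*\&b^*)c$ without the string $c$. Thus Theorem 1 of [15] does not hold as stated.

*GenAISORE* finds the skeleton of $(a^+\&b^+)c$. The items $a$ and $b$ are loose, and the supports are $\{a\}$, $\{b\}$ and $\{a,b\}$. There is no dependency, so *Interleave* forms a single unit. The output is $(a|b)^+c$.

### 4.2 Nesting of Iteration and Interleaving

For $S=\{cabab,acb,abc\}$, the root is an $\&$-node whose free children are $a$ and $b$. *Block* chooses $x=b$ and $C=\{a\}$. The output is equivalent to $(ab)^+\&c$.

For $S=\{abcacb,dabcd,dd\}$, all four letters are free. *Block* chooses $x=b$, $C=\{a\}$ and $B=\Sigma$, with $D=\{a,d\}$ and $R=\{b,c\}$. The pieces are $abc$, $acb$ and $d$, and the only limb is $\{b,c\}$. The output is equivalent to $(a(b\&c)\,|\,d)^+$.

## 5 Conclusion and Future Work

Descriptive generalization is possible in polynomial time for AISOREs. The class allows arbitrary nesting of union, concatenation, interleaving and option, and up to equivalence it contains both the SOREs and the ICHAREs. The same method handles conflict-free types with counters.

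Apart from the samples covered by Corollary 1, our guarantee does not extend to competitors with unanchored iterations such as $(a\&b)^+$. One question for future work is whether the left tails in Definition 4 can be allowed to be non-nullable. Another is whether the $n^7$ term, which comes from *Bracket*, can be reduced. The algorithm also remains to be evaluated on real Relax NG data.
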